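# Restricted Isometry Bounds for Orthogonal Matching Pursuit with the Best Preconditioner or Sensing Dictionary

Claude

*Autonomous unpublished manuscript*

**Abstract.** The matrices which show that $\delta_{K+1}<1/\sqrt{K+1}$ is sharp for orthogonal matching pursuit (OMP) are invertible, so preconditioning removes their failure. This letter asks whether the bound itself can be raised in this way. We first show that it cannot: for every $1/\sqrt{K+1}\le t<1$, there is one matrix with $\delta_{K+1}=t$ on which OMP fails after every preconditioning. Secondly, we let the algorithm rank the indices by arbitrary linear functionals designed for the matrix. For every $1/\sqrt{K-13/4}\le t<1$, there is one matrix with $\delta_{K+1}=t$ that defeats all such rules. Thus, at any given restricted isometry constant, the sparsity guaranteed by plain OMP is within five of what any linear selection rule can guarantee.

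## 1. Introduction

Suppose that we observe
$$y=Ax, \tag{1}$$
where $A\in\mathbb R^{m\times n}$ is known and has columns $a_1,\dots,a_n$. The unknown $x$ is $K$-sparse, that is, $|\mathrm{supp}(x)|\le K$. The restricted isometry constant $\delta_k$ of $A$ [1] is the least $\delta$ such that the Gram matrix of any $k$ columns has its spectrum in $[1-\delta,1+\delta]$.

Algorithm 1 estimates $x$ with the help of a *sensing dictionary* $W=(w_1,\dots,w_n)\in\mathbb R^{m\times n}$, which may depend on $A$ and $K$ but not on $y$ [2]. OMP [3] is the case $W=A$.

> **Algorithm 1** (OMP with a sensing dictionary). Start from $T=\emptyset$ and $r=y$. Repeat $K$ times, or until $r=0$:
> 1. add to $T$ an index $j$ that maximizes the score $|\langle w_j,r\rangle|$;
> 2. let $\hat x$ minimize $\|y-A\hat x\|_2$ over vectors supported in $T$, and set $r=y-A\hat x$.

Mo and Shen [4] and Wang and Shim [5] made OMP fail at $\delta_{K+1}=1/\sqrt K$. Wen, Zhu and Li [6] did so at every value $t\in[1/\sqrt{K+1},1)$, with a tie between a right and a wrong index counted as a failure. Mo [7] then proved that OMP selects only correct indices when $\delta_{K+1}<1/\sqrt{K+1}$.

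However, the matrix of [6] is square and invertible. For invertible $P$, the system $Py=PAx$ is equivalent to (1), and $P=A^{-1}$ makes it trivial. So the example leaves open whether every system satisfying a weaker bound can be rewritten in a form that OMP solves. We will show that the whole range of $t$ in [6] contains counterexamples that no $P$ repairs.

A general $W$ gives much more freedom. It covers preconditioning followed by any column scaling, and the first step of orthogonal least squares and of oblique matching pursuit [8]. Methods for designing $P$ or $W$ appear in [2], [8], [9]. The closest negative results that we know concern sufficient conditions. Sasmal et al. [10] study when preconditioning cannot lower the coherence. Juditsky and Nemirovski [11] show that their condition on $W^TA$ cannot certify sparsity beyond order $\sqrt m$ for wide matrices. We will prove actual failure for every $W$, at a constant only a factor $1+O(1/K)$ above Mo's bound.

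## 2. Main Results

We begin with preconditioners, for which the threshold is exact. Unmarked norms are Euclidean or spectral.

**Theorem 1.** *Let $K\ge1$ and $\frac1{\sqrt{K+1}}\le t<1$. For all large $m$ there is an $m\times(K+1)m^3$ matrix $A$ with $\delta_{K+1}=t$ and the following property. For every matrix $P$ with $m$ columns, there are a $0/1$ vector $x$ with support $S$ of size $K$ and an index $j\notin S$ such that*
$$|\langle Pa_j,PAx\rangle|\ge\max_{i\in S}|\langle Pa_i,PAx\rangle| .$$
*The inequality is strict if $t>\frac1{\sqrt{K+1}}$ and $PAx\ne0$.*

The proof uses more copies of the example of [6] than one preconditioner can repair. It counts sign patterns, as in Vapnik–Chervonenkis theory.

**Proof.** Put $s=t-1/\sqrt{K+1}$. As in [6], take $b_1,\dots,b_{K+1}\in\mathbb R^{K+1}$ with Gram matrix
$$C=(1-s)I_{K+1}+\frac1{K+1}\begin{bmatrix}-I_K&\mathbf 1\\ \mathbf 1^T&1\end{bmatrix}.$$
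The eigenvalues of the bracketed matrix are $\pm\sqrt{K+1}$ and, if $K>1$, also $-1$. Hence $C$ is positive definite and $\|C-I\|=t$. The same calculation gives $\|C'-I\|\le s+\sqrt K/(K+1)<t$ for every proper principal submatrix $C'$.

Let $h=b_1+\dots+b_K$ and $\alpha=\frac K{K+1}-s>0$. Then $\langle b_i,h\rangle=\alpha$ for $i\le K$, and $\langle b_{K+1},h\rangle=\alpha+s$. Let $v_i$ be the projection of $b_i$ onto $h^\perp$. The vector $v_{K+1}$ is nonzero and orthogonal to $v_1,\dots,v_K$. So the open cone
$$\Omega=\{g\in h^\perp:\langle v_{K+1},g\rangle>\max_{i\le K}|\langle v_i,g\rangle|\}$$
is nonempty. By compactness of the sphere, there are orthogonal maps $R_1,\dots,R_J$ fixing $h$ such that the cones $R_j\Omega$ cover $h^\perp\setminus\{0\}$.

Fix $\varepsilon>0$ with $s+\sqrt K/(K+1)+2K\varepsilon<t$, and let $L=m^3$. For large $m$ there are linear isometries $U_1,\dots,U_L:\mathbb R^{K+1}\to\mathbb R^m$ with $\|U_l^TU_{l'}\|\le\varepsilon$ for $l\ne l'$, since a random pair violates this bound with exponentially small probability. Draw $j_1,\dots,j_L$ independently and uniformly from $\{1,\dots,J\}$. The $l$th block of $A$ consists of the columns $U_lR_{j_l}b_i$, $1\le i\le K+1$.

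A full block has Gram matrix $C$. Any other $K+1$ columns have a Gram matrix within $2K\varepsilon$ in norm of a direct sum of proper principal submatrices of $C$. Thus $\delta_{K+1}=t$ for every draw.

For $Q\in\mathbb R^{m\times m}$, write $U_l^TQU_lh=q_lh+g_l$ with $g_l\perp h$. Call $j$ *bad for $(l,Q)$* if
$$\langle R_jv_{K+1},g_l\rangle\ge\max_{i\le K}|\langle R_jv_i,g_l\rangle|. \tag{2}$$
Every pair $(l,Q)$ has a bad $j$. The bad indices are determined by the signs of $2KJL$ linear forms in $Q$. These forms have at most $(4KJL+1)^{m^2}$ sign patterns, by the usual bound on the number of faces of a hyperplane arrangement. So the probability that there is a $Q$ for which no $j_l$ is bad is at most
$$(4KJL+1)^{m^2}(1-1/J)^{L}.$$
This tends to zero. Fix a draw for which no such $Q$ exists.

Given $P$, put $Q=P^TP$ and choose $l$ with $j_l$ bad. Let $x$ be the indicator of the first $K$ columns of block $l$. Then $Ax=U_lh$ and $q_l=\|PAx\|^2/\|h\|^2\ge0$. The $i$th column of the block has signed score $q_l\langle b_i,h\rangle+\langle R_{j_l}v_i,g_l\rangle$. By (2), the score of the last column exceeds each of the other $K$ scores by at least $sq_l$. ∎

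When $\varepsilon$ is small, these matrices can still be repaired by a sensing dictionary: the dual bases of the blocks make $W^TA$ entrywise close to $I$. Our second result needs a different construction.

**Theorem 2.** *Let $K\ge5$ and*
$$\frac1{\sqrt{K-13/4}}\le t<1 .$$
*There is a matrix $A$ with $\delta_{K+1}=t$ such that, for every $W$ of the same size and of rank at least two, some nonzero $K$-sparse $x$ with support $S$ satisfies*
$$\max_{j\notin S}|\langle w_j,Ax\rangle|>\max_{i\in S}|\langle w_i,Ax\rangle| .$$

The first selection is therefore wrong however ties are broken, and whatever rule is used in later iterations. A matrix $W$ of rank at most one is useless, since all its scores vanish on some nonzero $2$-sparse vector.

Fix $t\in(0,1)$. By [7], the hypothesis $\delta_{K+1}\le t$ suffices for $W=A$ when $K<t^{-2}-1$. By Theorem 2, it does not ensure that any successful $W$ exists when $K\ge t^{-2}+13/4$. At most five integers lie in between. The signals are still recoverable by other means: for $K\ge2$ and $t<1/3$, basis pursuit recovers every $K$-sparse vector on the matrices of both theorems [12].

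For a finite family $Z$ of vectors, write $\|h\|_Z=\max_{z\in Z}|\langle z,h\rangle|$. We call $W=(w_j)$ *$k$-faithful* to $(a_j)$ if
$$\|h\|_W=\max_{i\in S}|\langle w_i,h\rangle|\quad\text{whenever } 1\le|S|\le k \text{ and } h\in\mathrm{span}\{a_i:i\in S\}.$$
Theorem 2 says that no $W$ of rank at least two is $K$-faithful to $A$.

The proof rests on three lemmas. The first two give a configuration that defeats every well-scaled sensing dictionary. The third will let us reduce an arbitrary dictionary to a well-scaled one.

For $0<\mu<1$, let $\lambda_-\in(0,1)$ and $\lambda_+>1$ be the roots of
$$(1-\lambda)(1-\mu^2-\lambda)=K\mu^2\lambda. \tag{3}$$

**Lemma 1.** *Let $U$ be a set of at most $K+1$ vertices of a finite tree with distance $d$. Then $G=(\mu^{d(u,v)})_{u,v\in U}$ has its spectrum in $[\lambda_-,\lambda_+]$.*

**Proof.** Root the tree at some $o\in U$, and delete all branches that miss $U$. Let $T_v$ consist of $v$ and its descendants, and put $k_v=|T_v\cap U|$. Then $1\le k_v\le K$ for $v\ne o$.

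For $x$ supported in $U$, put $\alpha_v=\sum_{w\in T_v}\mu^{d(v,w)}x_w$. Take orthonormal vectors $e_v$, and define $u_o=e_o$ and $u_v=\mu u_{\mathrm{parent}(v)}+\sqrt{1-\mu^2}\,e_v$. Then $\langle u_v,u_w\rangle=\mu^{d(v,w)}$, so
$$x^TGx=\alpha_o^2+(1-\mu^2)\sum_{v\ne o}\alpha_v^2 .$$
Let $\lambda$ be either root of (3). Put $\theta=1-\lambda$ and $\kappa=K\lambda/\theta^2$, so that (3) reads $\kappa\mu^2=1-\mu^2/\theta$. We show by induction from the leaves that
$$E_v:=\frac1\theta\sum_{w\in T_v}\big((1-\mu^2)\alpha_w^2-\lambda x_w^2\big)\ge\frac{\kappa\mu^2\alpha_v^2}{k_v}\qquad(v\ne o). \tag{4}$$

Fix any $v$ whose children satisfy (4). Let $\Sigma$, $\beta$ and $k$ be the sums of $E_w$, $\mu\alpha_w$ and $k_w$ over its children $w$. Then $x_v=\alpha_v-\beta$. If $k>0$, the Cauchy–Schwarz inequality gives $\Sigma\ge\kappa\beta^2/k$. If $k=0$, then $\Sigma=\beta=0$.

Suppose $v\notin U$. Then $\beta=\alpha_v$ and $k=k_v$, so $E_v\ge\big((1-\mu^2)/\theta+\kappa/k\big)\alpha_v^2$. This gives (4), because $\kappa/k+1/\theta\ge\lambda/\theta^2+1/\theta=1/\theta^2>0$.

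Suppose $v\in U$. We claim that
$$\frac{\alpha_v^2-\lambda(\alpha_v-\beta)^2}{\theta}+\Sigma\ge\frac{K-k}{K-\theta k}\,\alpha_v^2. \tag{5}$$
For $k=0$ this is an equality. For $k>0$, replace $\Sigma$ by $\kappa\beta^2/k$ and minimize over $\beta$. The coefficient of $\beta^2$ is $\lambda(K-\theta k)/(\theta^2k)>0$, and the minimum is the right side of (5).

If $v\ne o$, the left side of (5) equals $E_v+\mu^2\alpha_v^2/\theta$, and $k=k_v-1\le K-1$. Then (4) follows from
$$(k+1)(K-k)-(K-\theta k)\Big(1+\frac{k\mu^2}{\theta}\Big)=(1-\mu^2)\,k\,(K-1-k)\ge0.$$
Here we used (3) in the form $\theta-K\mu^2/\theta=-(K-1)\mu^2$. This completes the induction.

Finally, (5) at $v=o$ gives $(x^TGx-\lambda\|x\|^2)/\theta\ge0$. Since $\theta>0$ for $\lambda_-$ and $\theta<0$ for $\lambda_+$, both bounds follow. ∎

**Lemma 2.** *Let $K\ge4$, $\frac1{K-2}<\mu<1$ and $\varepsilon,c>0$. There is a finite family $(u_F)_{F\in V}$ of unit vectors such that:*

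1. *the Gram matrix of any at most $K+1$ of them has its spectrum in $[\lambda_--\varepsilon,\lambda_++\varepsilon]$;*
2. *no family $(z_F)_{F\in V}$ with $\|z_F\|\le1$ and $|\langle z_F,u_F\rangle|\ge c$ for all $F$ is $(K-1)$-faithful to it.*

We borrow the $\mathbb Z/2$-homology cover and its wall metric from Arzhantseva, Guentner and Špakula [13], and verify the properties that we need.

**Proof.** Choose an integer $\rho\ge1$ with $K\mu^\rho\le\varepsilon$. Let $D$ be large. By [14], there is a finite $D$-regular graph of girth greater than $K^2\rho$. Fix a vertex $o$ of this graph.

Let $V$ consist of the edge sets $F$ whose set of odd-degree vertices is $\{o\}\triangle\{v\}$ for some vertex $v=v(F)$. The *neighbors* of $F$ are the sets $F\triangle\{e\}$ with $e$ incident to $v(F)$. This makes $V$ an undirected $D$-regular graph.

Take two unit vectors with inner product $\mu$. Let $u_F$ be the tensor product, over all edges $e$, of the first vector if $e\in F$ and the second otherwise. Then $\langle u_F,u_{F'}\rangle=\mu^{|F\triangle F'|}$.

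*Part 1.* Given at most $K+1$ members of $V$, link two of them if $|F\triangle F'|\le\rho$. Deleting the Gram entries between different connected components changes the matrix by at most $K\mu^\rho\le\varepsilon$ in norm.

Fix $F_0$ in one component. The sets $F\triangle F_0$ from that component have at most $K^2\rho$ edges in total, so their union has no cycle. By its odd-degree vertices, each $F\triangle F_0$ is a path from $v(F_0)$ to $v(F)$. The union is therefore a tree, and $F\triangle F'$ is the path in it from $v(F)$ to $v(F')$. Lemma 1 now applies to each component.

*Part 2.* After changing signs, assume $d_F:=\langle z_F,u_F\rangle\ge c$. For fixed $F$, the $D$ vectors $u_{F'}-\mu u_F$, with $F'$ a neighbor of $F$, are pairwise orthogonal and have norm at most one. Bessel's inequality gives
$$\sum_{F'\sim F}\langle z,u_{F'}-\mu u_F\rangle^2\le\|z\|^2\quad\text{for every } z. \tag{6}$$

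Put $k=K-1$. Choose $F_0\in V$ uniformly, and then distinct neighbors $F_1,\dots,F_k$ of $F_0$ uniformly. We abbreviate the subscript $F_i$ to $i$. For $0\le i\le k$ and $1\le j\le k$, let $e_{ij}=\langle z_i,u_j\rangle-d_i\langle u_i,u_j\rangle$. Then $e_{jj}=0$ and $e_{0j}=\langle z_0,u_j-\mu u_0\rangle$. In the remaining cases,
$$e_{ij}=\langle z_i,u_j-\mu u_0\rangle+\mu\langle z_i,u_0-\mu u_i\rangle .$$
Given $F_0$ and $F_i$, the set $F_j$ is uniform among $D-1$ neighbors of $F_0$. Given $F_i$ alone, $F_0$ is uniform among the neighbors of $F_i$, by regularity. Thus (6) yields $\mathbb E|e_{ij}|\le2/\sqrt{D-1}$ in all cases.

The Gram matrix of $u_1,\dots,u_k$ is $\Gamma=(1-\mu^2)I+\mu^2\mathbf 1\mathbf 1^T$. Put $x=\Gamma^{-1}(1/d_1,\dots,1/d_k)^T$ and $h=\sum_{j=1}^kx_ju_j$. Then $\|x\|_1\le k/(c(1-\mu^2))$, and
$$d_i\langle u_i,h\rangle=1\quad(i\ge1),\qquad d_0\langle u_0,h\rangle=\nu\sum_{j=1}^k\frac{d_0}{d_j},\qquad \nu:=\frac{\mu}{1+(k-1)\mu^2}.$$
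The pair $(F_0,F_j)$ is exchangeable, so $\mathbb E(d_0/d_j)=\frac12\mathbb E(d_0/d_j+d_j/d_0)\ge1$. Consequently
$$\mathbb E\Big[\langle z_0,h\rangle-\max_{1\le i\le k}|\langle z_i,h\rangle|\Big]\ge k\nu-1-\frac{2k^3}{c(1-\mu^2)\sqrt{D-1}}.$$
We have $k\nu>1$ because $(1-\mu)((k-1)\mu-1)>0$. Choose $D$, depending only on $k,\mu,c$, so that the right side is positive. Some outcome then violates $k$-faithfulness. ∎

**Lemma 3.** *Let $0<\eta\le\varepsilon<1$. There is $c>0$, depending only on $\eta$, with the following property. For every finite family $(u_F)_{F\in V}$ of unit vectors in $\mathbb R^r$, there are $m$, $L$ and matrices $G_1,\dots,G_L\in\mathbb R^{m\times r}$ of norm at most $2$ such that the columns $a_{l,F}:=G_lu_F$ satisfy*
$$\big|\langle a_{l,F},a_{l',F'}\rangle-1_{\{l=l'\}}\langle u_F,u_{F'}\rangle\big|\le\varepsilon . \tag{7}$$
*Moreover, every nonempty finite subset $Z$ of the unit ball of $\mathbb R^m$ satisfies at least one of the following:*

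- *(a) for some $l$, we have $\|a_{l,F}\|_Z\ge c$ for all $F\in V$;*
- *(b) for every unit vector $u$ and every $b$ with $\|b\|\le\varepsilon/4$, some column $a$ satisfies $\|a-b\|_{Z\cup\{u\}}\le\eta$.*

**Proof.** Let $L=\lceil e^{\varepsilon^2m/20}\rceil$, let all entries of the $G_l$ be independent $\mathcal N(0,1/m)$, and let $m\to\infty$. We use the following standard facts about $g\sim\mathcal N(0,I_m/m)$; see [15].

- $\Pr(|\|g\|^2-1|>\varepsilon)\le2e^{-m\varepsilon^2/8}$.
- If $f$ is $1$-Lipschitz and $\gamma>0$, then $\Pr(f(g)<\mathbb Ef(g)-\gamma)\le e^{-m\gamma^2/2}$.
- (Sudakov) If $Z'$ has $N$ points at mutual distances at least $\gamma$, then $\mathbb E\|g\|_{Z'}\ge c_0\gamma\sqrt{(\log N)/m}$, where $c_0>0$ is absolute.
- If $B=-B$, then $\Pr(g\in b+B)\ge e^{-m\|b\|^2/2}\Pr(g\in B)$.

By polarization, each inequality in (7) fails with probability at most $4e^{-m\varepsilon^2/8}$. Also $\Pr(\|G_l\|>2)\le e^{-(\sqrt m-\sqrt r)^2/2}$. So (7) and the norm bounds all hold with probability tending to one.

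Put $N=\lceil e^{\eta^2m/100}\rceil$, $c=c_0\eta^2/240$ and $\zeta=\min(c/2,\eta/16)$. Fix a $\zeta$-net $\Lambda$ of the unit ball, contained in that ball, with $|\Lambda|\le(3/\zeta)^m$. We claim that the next two events also have probability tending to one.

*(E1) For every $\eta/8$-separated $Z'\subset\Lambda$ of size $N$, some $l$ satisfies $\|a_{l,F}\|_{Z'}\ge2c$ for all $F$.*

Indeed, Sudakov's inequality gives $\mathbb E\|g\|_{Z'}\ge3c$. A given $l$ thus fails with probability at most $|V|e^{-mc^2/2}\le1/2$. Hence (E1) fails with probability at most $|\Lambda|^N2^{-L}$, which tends to zero.

*(E2) For every nonempty $Z'\subset\Lambda$ of size at most $N$ and every $b'\in\frac\varepsilon4\Lambda$, some column satisfies $\|a-b'\|_{Z'}\le\eta/4$.*

Indeed, $\Pr(\|g\|_{Z'}\le\eta/4)\ge1-2Ne^{-m\eta^2/32}\ge1/2$. A given column thus works with probability at least $\frac12e^{-m\varepsilon^2/32}$. Using one column for each $l$, we see that (E2) fails with probability at most
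$$(|\Lambda|+1)^{N+1}\exp\big(-\tfrac12e^{3\varepsilon^2m/160}\big),$$
which tends to zero.

Fix an outcome with all these properties. Every column has norm at most $\sqrt2$. Given $Z$, round its points to $\Lambda$. If the rounded set contains $N$ points that are $\eta/8$-separated, then (E1) gives (a), since $2c-2\zeta\ge c$.

Otherwise, let $Z'$ consist of a maximal $\eta/8$-separated subset of the rounded set, together with a rounding of $u$. Then $|Z'|\le N$, and every point of $Z\cup\{u\}$ is within $3\eta/16$ of $Z'$. Round $b$ to $b'\in\frac\varepsilon4\Lambda$ and take $a$ from (E2). Since $\|a-b'\|\le2$,
$$\|a-b\|_{Z\cup\{u\}}\le\frac\eta4+\frac{3\eta}8+\zeta\le\eta .$$
This is (b). ∎

**Proof of Theorem 2.** *Step 1: the matrix.* By (3),
$$\Delta(\mu):=\frac{\lambda_+-\lambda_-}{\lambda_++\lambda_-}=\frac{\sqrt{4K\mu^2+(K-1)^2\mu^4}}{2+(K-1)\mu^2}.$$
A direct calculation gives
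$$\Delta\Big(\frac1{K-2}\Big)^{-2}-\Big(K-\frac{13}4\Big)=\frac{57K^2-214K+209}{4(4K^3-15K^2+14K+1)}>0 .$$
We can therefore choose $\mu\in(\frac1{K-2},1)$ and $\varepsilon\in(0,1)$ with $\Delta(\mu)+(K+2)\varepsilon<t$.

Put $\eta=10^{-6}\varepsilon^3$ and take $c$ from Lemma 3. Apply Lemma 2 with $c/2$ in place of $c$, and then apply Lemma 3 to the resulting family. This order is allowed because $c$ does not depend on the family. Let $A$ have the columns $a_{l,F}$.

By Lemma 2 and (7), the Gram matrix of any $K+1$ columns has its spectrum in $[\lambda_--(K+2)\varepsilon,\ \lambda_++(K+2)\varepsilon]$. Since $\lambda_++\lambda_-\ge2$, multiplying $A$ by $\sqrt{2/(\lambda_++\lambda_-)}$ gives $\delta_{K+1}<t$. As the multiplier decreases to zero, $\delta_{K+1}$ varies continuously and tends to one. So some positive multiple of $A$ has $\delta_{K+1}=t$.

Scaling does not affect faithfulness, so we continue with $A$ itself. Suppose that some $W$ of rank at least two is $K$-faithful to $A$.

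*Step 2: removing the dominant functional.* Choose $p$ to maximize $\|a_p\|_W$, and call the maximum $M$. By faithfulness, we may assume $\langle w_p,a_p\rangle=M$ after a sign change.

For $Z=\{0\}$, alternative (a) is false, so (b) holds. Taking $b=\varepsilon u/4$ shows that every unit vector $u$ has inner product at least $\varepsilon/8$ with some column. Hence
$$\|w_j\|\le8M/\varepsilon\quad\text{for all } j. \tag{8}$$
In particular $M>0$. Define
$$\tau_j=\langle w_j,a_p\rangle/M\in[-1,1],\qquad z_j=w_j-\tau_jw_p,\qquad Z=(z_j).$$
Then $z_p=0$, and every $z_j$ is orthogonal to $a_p$. By the rank assumption, we may scale $W$ so that $\max_j\|z_j\|=1$. Then (8) gives $M\ge\varepsilon/16$. With $R=\|w_p\|$ and $u=w_p/R$, we obtain
$$R\ge M/2\ge\varepsilon/32,\qquad\langle u,a_p\rangle=M/R\ge\varepsilon/8. \tag{9}$$

For every $h$ and $j$,
$$\langle z_j,h\rangle=\Big\langle w_j,\ h-\frac{\langle w_p,h\rangle}{M}a_p\Big\rangle .$$
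The vector on the right uses at most one more column than $h$, and $z_p=0$. Hence $Z$ is $(K-1)$-faithful to $A$. We now exclude both alternatives of Lemma 3 for this $Z$.

*Step 3: alternative (a) is impossible.* If (a) holds for $l$, faithfulness gives $|\langle z_{l,F},a_{l,F}\rangle|=\|a_{l,F}\|_Z\ge c$ for all $F$. The vectors $\frac12G_l^Tz_{l,F}$ have norm at most one. They are $(K-1)$-faithful to $(u_F)$, and their inner products with the corresponding $u_F$ have modulus at least $c/2$. This contradicts Lemma 2.

*Step 4: alternative (b) is impossible.* Let $v$ be a member of $Z$ of norm one. Define $\varphi_j=(\tau_j,\langle z_j,v\rangle)\in\mathbb R^2$ and $\Phi=(\varphi_j)$. This family contains $(1,0)$ and a vector $(\tau,1)$ with $|\tau|\le1$. Therefore
$$\|q\|_\infty\le2\|q\|_\Phi\qquad(q\in\mathbb R^2). \tag{10}$$

Put $\sigma=\varepsilon^2/200$, and let $(f,g)$ be one of $(1,0)$, $(0,1)$, $(1,1)$. Choose $\alpha$ so that $b=\alpha a_p+\sigma gv$ satisfies $\langle u,b\rangle=\sigma f$. By (9), $|\alpha|\le16\sigma/\varepsilon$, so $\|b\|\le33\sigma/\varepsilon\le\varepsilon/4$. Alternative (b) supplies a column $a$ with $\langle u,a\rangle=\sigma f'$, where $|f'-f|\le\eta/\sigma\le1/10$, and with
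$$\big|\langle w_j,a\rangle-\langle\varphi_j,\sigma(Rf',g)\rangle\big|=|\langle z_j,a-b\rangle|\le\eta\quad\text{for all } j. \tag{11}$$
Let $i_1,i_2,i_3$ be the indices of the three columns so obtained.

Any two of the three vectors $(f',g)$ have determinant of modulus at least $0.8$, and each has $\ell_1$ norm at most $2.1$. By Cramer's rule and (9), every $q\in\mathbb R^2$ is a combination of any two of the vectors $\sigma(Rf',g)$, with coefficients of $\ell_1$ norm at most $192\|q\|_\infty/(\varepsilon\sigma)$. Let $h$ be the same combination of the two corresponding columns $a_i,a_{i'}$. By (11),
$$|\langle w_j,h\rangle-\langle\varphi_j,q\rangle|\le\frac{192\eta}{\varepsilon\sigma}\|q\|_\infty\le\frac{\|q\|_\infty}{10}\quad\text{for all } j.$$
Since $W$ is $2$-faithful, it follows that $\|q\|_\Phi\le\max(|\langle\varphi_i,q\rangle|,|\langle\varphi_{i'},q\rangle|)+\|q\|_\infty/5$. By (10),
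$$\|q\|_\Phi\le\tfrac53\max\big(|\langle\varphi_i,q\rangle|,|\langle\varphi_{i'},q\rangle|\big)\qquad(q\in\mathbb R^2). \tag{12}$$

By (10) and (12), any two of $\varphi_{i_1},\varphi_{i_2},\varphi_{i_3}$ are linearly independent. The three therefore satisfy a linear relation whose coefficients are all nonzero. Solve it for the vector whose coefficient has the least modulus:
$$\varphi_{i''}=\beta\varphi_i+\beta'\varphi_{i'},\qquad|\beta|,|\beta'|\ge1 .$$
Choose $q$ with $\langle\varphi_i,q\rangle=\operatorname{sign}\beta$ and $\langle\varphi_{i'},q\rangle=\operatorname{sign}\beta'$. Then $\|q\|_\Phi\ge2$, contrary to (12).

Neither alternative holds, which contradicts Lemma 3. So no such $W$ exists. ∎

## 3. Future Work

For general sensing dictionaries, we have not decided the range $\frac1{\sqrt{K+1}}\le\delta_{K+1}<\frac1{\sqrt{K-13/4}}$, whose length is $O(K^{-3/2})$, or the cases $K=2,3,4$. The exact threshold can differ from that of Theorem 1: for $K=1$, the choice $w_j=a_j/\|a_j\|$ succeeds whenever $\delta_2<1$. The matrices of Theorem 2 also have very many columns, and it would be interesting to reach the same constant with dimensions polynomial in $K$.
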